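# Halting States by Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let σ and τ be distributions on the states of a finite irreducible Markov chain in discrete time. Lovász and Winkler proved that a stopping rule leading from σ to τ has the least possible mean length if and only if it has a *halting state*, that is, a state which the walk almost surely does not exit before stopping.

We give a short direct proof. A rule with no halting state can be improved in one stroke: draw a state J in advance from a suitable distribution, and stop early if the walk meets J. This saves time and leaves the final distribution unchanged. The same observation shows that optimal rules exist, and so yields the formula for their mean length in terms of hitting times.

## 1 Introduction

One can sample exactly from any prescribed distribution on the states of a finite irreducible Markov chain by watching the chain and stopping it at a well-chosen random time. The main theorem of Lovász and Winkler [5, Theorem 5.1] identifies the rules which do this fastest on average: they are the ones with a halting state. The condition is easily seen to be sufficient, and the substance of the theorem is that it is necessary.

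The proof in [5] reaches this conclusion through a second rule. One defines the "filling rule" of Chacon and Ornstein [3] and Baxter and Chacon [2] by recursion on time, and checks that it terminates, attains the target and has a halting state. Pitman's conservation equation [9] and the uniqueness of the stationary distribution then show that all optimal rules have the same exit frequencies, and hence the same halting states. Detailed accounts, written for the stationary target, are in Aldous and Fill [1, Chapter 9] and Peres and Sousi [8, Section 3].

The local, threshold and chain rules of [5, 6] can each replace the filling rule. The shortest earlier argument we know uses the chain rule (see also Oliveira [7, Section 2]). Take the distribution of the first entry into the support of τ, subtract from τ the largest possible multiple of it, and continue by induction on the support. A state which survives to the last round is halting. The plan is the same as before: build a special rule, verify its properties, and transfer its halting state to the optimal rule in question.

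In this note we work on the given rule directly, so that both the construction and the transfer disappear. If the rule has no halting state, the question "given that the walk exits j, where does it stop?" defines a stochastic matrix. A stationary distribution of this matrix tells us how to cut off a final piece of the walk whose two ends have the same distribution. Checking this takes two lines. It involves no induction and no exit frequencies, and it does not even use the Markov property. We have not found this step in the literature. For sufficiency we use the triangle inequality argument from the proof of [5, Theorem 5.2], which we reproduce.

The proof of the characterization occupies Sections 3 and 4. Section 5, on which that proof does not depend, recovers the existence of optimal rules and the formula for the access time. The earlier constructions have the additional merit of describing particular optimal rules, which we do not attempt here.

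## 2 Notation and Preliminaries

Fix an irreducible Markov chain $w_0,w_1,\dots$ on a finite state space $S$, with initial distribution σ. We assume neither reversibility nor aperiodicity. Put

$$T_j=\min\{t\ge 0: w_t=j\},$$

and for any distribution μ let $H(\mu,j)$ be the mean of $T_j$ when the chain is started from μ. By irreducibility these numbers are finite.

**Definition.** A *stopping rule* is an almost surely finite random time $\Gamma\in\{0,1,\dots\}$ such that the event $\{\Gamma\le t\}$ is determined by $w_0,\dots,w_t$ and a random seed independent of the walk. We write $\sigma^\Gamma$ for the distribution of $w_\Gamma$, and call Γ a rule *from σ to τ* if $\sigma^\Gamma=\tau$. Such a rule is *optimal* if no rule from σ to τ has smaller mean.

In [5] a rule is specified by its probability of continuing after each finite walk. As observed there, the two descriptions are equivalent: continuing with probability $\Pr(\Gamma>t\mid \Gamma\ge t,\,w_0,\dots,w_t)$ reproduces the joint distribution of Γ and the walk.

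The *access time* $H(\sigma,\tau)$ is the infimum of $\mathrm E\Gamma$ over all rules from σ to τ. It is finite, because the *naive rule*, which draws $j$ from τ and stops at $T_j$, has finite mean. In particular, every optimal rule has finite mean.

**Definition.** A state $j$ is a *halting state* of Γ if $\Pr(T_j<\Gamma)=0$. Equivalently, the expected number of exits from $j$ before stopping is zero.

Besides the strong Markov property, we use the fact that every finite stochastic matrix $Q$, irreducible or not, has a stationary distribution. Indeed, for any distribution μ the averages $\alpha^{(m)}=\frac1m\sum_{t<m}\mu Q^t$ satisfy $\alpha^{(m)}Q-\alpha^{(m)}=(\mu Q^m-\mu)/m\to0$, so any limit point will do.

## 3 An Elementary Bound

**Lemma 3.1** *For every stopping rule Γ from σ to τ and every state $j$,*

$$\mathrm E\Gamma\ \ge\ H(\sigma,j)-H(\tau,j), \tag{1}$$

*with equality if and only if $j$ is a halting state of Γ.*

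**Proof.** Let $T'_j$ be the time of the first visit to $j$ at or after Γ. By the strong Markov property, $\mathrm ET'_j=\mathrm E\Gamma+H(\tau,j)$. Now $T'_j\ge T_j$, with equality exactly when $\Gamma\le T_j$. Take expectations, recalling that $\mathrm ET_j=H(\sigma,j)<\infty$. □

## 4 Halting States and Truncation

**Lemma 4.1** *Let Γ be a stopping rule with no halting state. Then there is a random state $J$, independent of the walk and of the seed of Γ, such that the rule $\Gamma'=\min(\Gamma,T_J)$ satisfies $\sigma^{\Gamma'}=\sigma^\Gamma$ and $\Pr(\Gamma'<\Gamma)>0$.*

**Proof.** By hypothesis $c_j=\Pr(T_j<\Gamma)$ is positive for every $j$, so

$$q_{jk}=\Pr(w_\Gamma=k\mid T_j<\Gamma)$$

defines a stochastic matrix. Let α be a stationary distribution for it. Draw $J$ independently, before the walk starts, with $\Pr(J=j)=c\,\alpha_j/c_j$, where $c>0$ is the normalizing constant.

The two rules differ exactly on the event $A=\{T_J<\Gamma\}$, on which Γ′ stops at $J$. By the independence of $J$, for every state $k$,

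$$
\begin{aligned}
\Pr(A,\ w_{\Gamma'}=k)&=\Pr(J=k)\,c_k=c\,\alpha_k,\\
\Pr(A,\ w_{\Gamma}=k)&=\sum_j\Pr(J=j)\,c_j\,q_{jk}=c\sum_j\alpha_jq_{jk}=c\,\alpha_k .
\end{aligned}
$$

Hence $\sigma^{\Gamma'}=\sigma^\Gamma$, and $\Pr(A)=c>0$. □

**Theorem 4.2** (Lovász and Winkler) *Let σ and τ be any distributions on the states of a finite irreducible Markov chain. A stopping rule from σ to τ is optimal if and only if it has a halting state.*

**Proof.** A rule with a halting state $j$ attains the bound (1), which holds for all rules from σ to τ, and so it is optimal. An optimal rule has finite mean, so if it had no halting state, Lemma 4.1 would give a rule from σ to τ of strictly smaller mean. □

To see the truncation at work, consider the example from [5] of simple random walk on the path 1—2—3—4—5, started at 3, with $\tau=(1/4,0,1/2,0,1/4)$. The naive rule has mean length 6 and no halting state. If it exits one endpoint, it must be heading for the other. Thus $q_{15}=q_{51}=1$, and by symmetry we may take $J$ uniform on $\{1,5\}$. Some walks bound for 5 are now stopped at 1, an equal mass of walks bound for 1 is stopped at 5, and the mean length drops to 4. The optimum is 2, so one truncation need not produce an optimal rule. Theorem 4.2 asks only for an improvement.

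## 5 Optimal Rules and Access Times

The proof of Theorem 4.2 did not need to know that optimal rules exist. To see that they do, we truncate at a random set of states. For $U\subseteq S$ put $T_U=\min_{j\in U}T_j$, with $T_\emptyset=\infty$.

**Theorem 5.1** *Let Γ be a rule from σ to τ with finite mean, for example the naive rule. There is a random set $U\subseteq S$, independent of the walk and of the seed of Γ, such that $\min(\Gamma,T_U)$ is an optimal rule from σ to τ.*

**Proof.** For a distribution ρ on the subsets of $S$, let $\Gamma_\rho=\min(\Gamma,T_U)$, where $U$ is drawn independently from ρ. Both $\sigma^{\Gamma_\rho}$ and $\mathrm E\Gamma_\rho$ are linear in ρ. The distributions ρ with $\sigma^{\Gamma_\rho}=\tau$ therefore form a compact polytope, which contains the point mass at $\emptyset$. Choose ρ in this polytope to minimize $\mathrm E\Gamma_\rho$.

If $\Gamma_\rho$ had no halting state, Lemma 4.1 would let us replace $U$ by $U\cup\{J\}$, giving a point of the polytope with smaller mean length. So $\Gamma_\rho$ has a halting state, and it is optimal by Theorem 4.2. □

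We can now read off [5, Theorem 5.2].

**Theorem 5.2** (Lovász and Winkler) *For any distributions σ and τ on the states of a finite irreducible Markov chain,*

$$H(\sigma,\tau)=\max_j\big(H(\sigma,j)-H(\tau,j)\big).$$

*The halting states of every optimal rule from σ to τ are exactly the states attaining the maximum.*

**Proof.** Optimal rules exist by Theorem 5.1; let Γ be any one of them. By Lemma 3.1, each term on the right is at most $\mathrm E\Gamma=H(\sigma,\tau)$, with equality just for the halting states of Γ. By Theorem 4.2 there is at least one such state. □
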